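# The Exact Error Exponent of Multi-task Fixed Budget Pure Exploration in Linear and Bilinear Bandits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-task learning, Pure Exploration, Error Exponents, Linear Bandits, Bilinear Bandits

## Summary

A learner must find the best arm in each of $M$ bandit tasks, using $n$ pulls per task on average. The tasks come from an unknown population, which may lie on a subspace, on a set of low-rank matrices, or on any other set without ties. We determine the best possible decay rate of the error, including its constant. One algorithm attains this rate for every population.

## Contribution(s)

1. We find the exact optimal error exponent of every population of linear or bilinear tasks. The lower bound holds for policies that know the population. The matching algorithm knows nothing about it.
**Context:** Mukherjee et al. (2025) state worst-case bounds, with no bilinear lower bound. For one task with three or more arms, no algorithm is optimal on all instances (Degenne, 2023; Goldberger, 2026).
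2. With an unknown linear representation, polynomially many tasks suffice to come within a factor $1-\epsilon$ of the static oracle's exponent.
**Context:** This oracle knows the representation and allocates its pulls using the true parameters. A single-task learner can be forced to lose a logarithmic factor against it.
3. If every task must receive exactly $n$ pulls, not knowing the population again costs nothing in the exponent.
**Context:** The resulting exponent is a single-task minimax quantity of the kind studied by Komiyama et al. (2022; 2025).

## Abstract

We consider $M$ best-arm identification tasks drawn from an unknown population $P$, with a total budget of $Mn$ pulls. As $M,n\to\infty$ at any relative speed, the optimal total probability of error is $M\exp(-(1+o(1))n/H(P))$. Here $H(P)$ is the average fixed-confidence characteristic time, with alternatives restricted to the support of $P$. A four-batch algorithm, FB-VERIFY, attains this exponent without being told what the tasks share. We also give a finite-sample version with the sharp constant for linear representations, treat equal per-task budgets, and evaluate the hardness for linear and bilinear tasks.

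## 1 Introduction

Multi-task representation learning (MTRL) promises that related decision problems are cheaper to solve together than apart. Du et al. (2023) and Mukherjee et al. (2023) made this precise for fixed-confidence pure exploration. Mukherjee, Xie & Nowak (2025) opened the fixed budget case. For linear tasks sharing a $k$-dimensional representation, they state error bounds of the form $M\exp(-n/(H_{2,\mathrm{lin}}\log k))$, where $H_{2,\mathrm{lin}}$ is a worst-case function of the gaps. They leave open a lower bound in terms of the finer hardness $H_{1,\mathrm{lin}}$, and any lower bound for bilinear tasks. Behind both questions lies a more basic one: what is the true error rate of a given collection of tasks?

Single-task theory suggests that this question has no clean answer. At fixed confidence, one algorithm is asymptotically optimal on every instance (Chernoff, 1959; Garivier & Kaufmann, 2016). At fixed budget, adaptation costs a logarithmic factor (Carpentier & Locatelli, 2016), and no such algorithm exists (Degenne, 2023; Goldberger, 2026). The general conversion from fixed confidence also loses a logarithm (Balagopalan et al., 2026). For several bandits sharing one budget, existing algorithms need the hardness as input (Gabillon et al., 2011) or lose a logarithm (Bubeck et al., 2013). We therefore ask:

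> **1)** When tasks are numerous, does every population have an exact optimal exponent that one algorithm attains?
>
> **2)** How much of that exponent is lost by not knowing the shared structure?

The answers are yes, and none.

**1)** No policy beats the exponent $1/H(P)$ (Theorem 1), and FB-VERIFY attains it for every $P$ (Theorem 2).

**2)** For linear representations, we prove a finite-sample bound with the sharp constant (Theorem 3).

**3)** Equal per-task budgets can reduce the exponent by a factor $k-1$, but learning the structure remains free (Theorem 4).

**4)** Evaluating the exponents answers the two open questions above (Corollary 5 and Theorem 6).

Several ingredients are old. Guessing, verifying and repeating on failure goes back to Yamamoto & Itoh (1979), and Karnin (2016) used it for bandits. Rare overruns or abstentions are known to recover sequential exponents among known hypotheses (Lalitha & Javidi, 2016; Kartik et al., 2019). Malloy & Nowak (2014) share a budget among many sequential tests. Competing with a learner who knows the population is the empirical Bayes program of Robbins (1956). What is new here is that the hypotheses and the confidence level can both be learned, under a hard budget, with no loss in the exponent.

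## 2 Fixed Budget MTRL in Linear Bandits

We give the setting, then the lower bound, then the algorithm that it suggests.

### 2.1 Preliminaries

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. The arm set $\mathcal X\subset\mathbb B$ has $A$ elements and spans $\mathbb R^d$. Task $m\in[M]$ has a parameter $\theta_m\in\mathbb B$ with a unique best arm $x^*(\theta_m)$. Its *gap* is the difference between its two largest means. Pulling arm $x$ in task $m$ returns $x^\top\theta_m$ plus independent, centered, 1-sub-Gaussian noise. Lower bounds are for $N(0,1)$ noise.

A policy chooses a task and an arm at each step, as in Du et al. (2023). After at most $Mn$ pulls it outputs arms $\hat x_1,\dots,\hat x_M$. It is an *equal-split* policy if it pulls each task at most $n$ times. The total probability of error is

$$p=\sum_{m=1}^M\Pr\big(\hat x_m\ne x^*(\theta_m)\mid\theta_1,\dots,\theta_M\big).$$

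The probability that some task is wrong lies between $p/M$ and $p$. In Mukherjee et al. (2025), $n$ counts rounds in the model and total pulls in the algorithm. We compare with their bounds under the first reading, which is the equal-split protocol. We use none of their lemmas.

We identify $v\in\mathbb R^d$ with the function $x\mapsto x^\top v$. For a function $f$ on $\mathcal X$ and a design $b$, that is, a probability vector on $\mathcal X$, put

$$\|f\|_{\mathcal X}=\max_x|f(x)|,\qquad \|f\|_b^2=\sum_xb(x)f(x)^2.$$

Then $\|v\|_b\le\|v\|_{\mathcal X}\le\|v\|_2$. Distances are in $\|\cdot\|_{\mathcal X}$ unless stated otherwise. Let $\mathrm{Alt}(x)$ be the set of parameters for which $x$ is not the unique best arm. For a *model* $\mathcal C\subset\mathbb R^d$, define

$$D_{\mathcal C}(\theta)=\max_{x,\,b}\ \min\Big\{2,\inf_{\lambda\in\mathcal C\cap\mathrm{Alt}(x)}\|\theta-\lambda\|_b\Big\},\qquad T_{\mathcal C}(\theta)=\frac2{D_{\mathcal C}(\theta)^2}.\tag{1}$$

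A maximizing pair $(x,b)$ is a *certificate*. The truncation at 2 only handles degenerate models. For $\theta\in\mathcal C$, $T_{\mathcal C}(\theta)$ is the usual fixed-confidence characteristic time in the model $\mathcal C$.

A *population* is a distribution $P$ on $\mathbb B$ such that every point of its support $\mathcal S$ has a unique best arm, and this arm is not the same throughout $\mathcal S$. By compactness, the gaps on $\mathcal S$ have a minimum $\Delta>0$. Linear MTRL is the case $\mathcal S\subset\mathcal V=\mathrm{span}(\mathbf B)$, where $\mathbf B\in\mathbb R^{d\times k}$ has orthonormal columns. The hardness of $P$ is

$$H(P)=\int T_{\mathcal S}(\theta)\,dP(\theta).$$

Fix a sequence of pairs $(M,n)$ with $n\to\infty$, and draw the tasks independently from $P$. A sequence of policies *achieves* the exponent $E$ if $p\le Me^{-nE}$ with probability tending to one over this draw.

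### 2.2 Lower Bound

**Theorem 1 (Lower Bound).** *For every population $P$, no sequence of policies achieves an exponent $E>1/H(P)$. This holds even if the policies know $P$.*

**Discussion 1.** The bound applies to each population separately and needs no consistency assumption.

**Proof (Overview).** A randomly chosen task receives at most $n$ pulls on average. A change of measure shows that, when its parameter is $\theta$, it needs about $nE\,T_{\mathcal S}(\theta)$ pulls. Integrating over $\theta$ gives $E\,H(P)\le1$. See Appendix A.2.

### 2.3 Proposed Algorithm FB-VERIFY

The lower bound tells us to learn $\mathcal S$ and to fund each task in proportion to $T_{\mathcal S}$. FB-VERIFY does so in four batches. Its inputs are $\gamma\in(0,1/16]$ and an integer $s$.

It uses one subroutine. For a subspace $\mathcal U$, $\mathrm{Est}(\mathcal U,t)$ takes the G-optimal design $\pi$ of Lemma A.1(b) and pulls each arm $\lceil t\pi(x)/2\rceil$ times. It returns the $v\in\mathcal U$ that minimizes $\|v-\hat\mu\|_\pi$, where $\hat\mu$ denotes the empirical means.

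#### 2.3.1 Stage 1: Learning the model

This stage spends at most $\gamma n$ pulls per task. It returns a subspace $\widehat{\mathcal V}$ and a model $\widehat{\mathcal C}\subset\widehat{\mathcal V}$. There are two versions.

*Agnostic version.* Run $\mathrm{Est}(\mathbb R^d,\gamma n)$ on every task. Fix a $\gamma$-net of $\mathbb B$ with at most $(3/\gamma)^d$ points. Let $\widehat{\mathcal C}$ consist of the net points that lie within $2\gamma$ of more than $s$ estimates. Set $\widehat{\mathcal V}=\mathbb R^d$.

*Spectral version, for known $k$.* This follows Du et al. (2023). Let $b^E$ be an E-optimal design on at most $2d^2$ arms, with $\lambda_{\min}(\sum_xb^E(x)xx^\top)=1/\rho^E$. For each task form two independent least-squares estimates $\theta'_m,\theta''_m$, each from $\lceil\gamma n\,b^E(x)/4\rceil$ pulls of every arm $x$. Let $\widehat{\mathcal V}$ be spanned by the top $k$ singular vectors of

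$$\widehat{\mathbf Z}=\frac1{2M}\sum_m\big(\theta'_m{\theta''_m}^{\top}+\theta''_m{\theta'_m}^{\top}\big).$$

Set $\widehat{\mathcal C}=\widehat{\mathcal V}\cap\mathbb B$.

#### 2.3.2 Stages 2–4: Guess, verify, retry

**Algorithm 1: FB-VERIFY**

1. **Learn.** Obtain $\widehat{\mathcal V}$ and $\widehat{\mathcal C}$ from Stage 1.
2. **Guess.** For each task compute $\tilde\theta_m=\mathrm{Est}(\widehat{\mathcal V},\gamma n)$, the value $\widehat D_m=D_{\widehat{\mathcal C}}(\tilde\theta_m)$, and a certificate $(x_m,b_m)$ with small support (Lemma A.1(c)). Put the $s$ tasks with the smallest $\widehat D_m$ on a retry list. Let $\mathcal K$ be the set of remaining tasks.
3. **Verify.** For $m\in\mathcal K$, set
$$t_m=(1-4\gamma)Mn\,\frac{\widehat D_m^{-2}}{\sum_{j\in\mathcal K}\widehat D_j^{-2}}$$
and pull each arm $\lceil t_mb_m(x)\rceil$ times. If the new empirical means satisfy $\|\hat\mu_m-\tilde\theta_m\|_{b_m}\le\gamma\widehat D_m$, output $x_m$. Otherwise add $m$ to the retry list.
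4. **Retry.** Divide $\gamma Mn$ pulls equally among the listed tasks. Run $\mathrm{Est}$ in $\widehat{\mathcal V}$ on each, and output the best arm of the estimate.

If a step is undefined or would exceed the budget, the algorithm stops and outputs arbitrary arms.

### 2.4 Probability of Error

**Theorem 2 (Exact Exponent).** *Run the agnostic version with $\gamma=1/\log(M\wedge n)$ and $s=\lceil M/\sqrt{M\wedge n}\rceil$. Let $M,n\to\infty$ at any relative speed. For every population $P$, FB-VERIFY achieves every exponent $E<1/H(P)$.*

**Discussion 2.** Theorems 1 and 2 identify the optimal exponent as $1/H(P)$. The algorithm is given no dimension, rank or gap, and there is no diversity or eigenvalue assumption. Any model $\mathcal C\supset\mathcal S$ has $T_{\mathcal S}\le T_{\mathcal C}$, so the algorithm benefits from every true structural assumption at once. Remark A.6 covers populations with ties, when an $\varepsilon$-optimal arm is sought.

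The convergence is pointwise in $P$, and the agnostic stage may need a number of tasks exponential in $d$. For linear representations we have a uniform polynomial guarantee, valid for fixed, non-random tasks. It uses the standard diversity condition.

**Assumption 2.1 (Diverse Tasks).** $\theta_m=\mathbf Bw_m$, with $\lambda_{\min}(\frac1M\sum_mw_mw_m^\top)\ge c_0/k$.

**Theorem 3 (Finite Sample).** *Let Assumption 2.1 hold, and let every gap be at least $\Delta$. Put $\bar T=\frac1M\sum_mT_{\mathcal V}(\theta_m)$ and $\kappa=8k/(\Delta^2\bar T)\in[1,4k/\Delta^2]$. Run the spectral version with $s=\lceil\sqrt M\rceil$. There is an absolute constant $C$ such that, if*

$$n\ge C\Big(\frac{k^2(k+\log(AM))}{\gamma^3\Delta^2}+\frac{d^2+\rho^E}{\gamma}\Big),\qquad M\ge C\Big(\frac{k^2\kappa^2}{\gamma^6}+\frac{\rho^Ek^3}{c_0^2\gamma^3}\Big(\kappa+\frac{dk}{n\Delta^2}\Big)\Big),$$

*then*

$$p\le5M\exp\big(-(1-12\gamma)\,n/\bar T\big).$$

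**Discussion 3.** $T_{\mathcal V}$ is the characteristic time of the latent linear bandit (Soare et al., 2014; Fiez et al., 2019). So $1/\bar T$ is the exponent of the static oracle, which knows $\mathbf B$ and picks the best fixed allocation for the true parameters. The rate depends on the average hardness of the tasks and has no $\log k$ factor. The leading constant 1 cannot be increased (Remark A.5). We have not optimized the conditions on $M$ and $n$.

**Proof (Overview).** Appendix A.3 has the details.

*Step 1 (Shared quantities).* Corrupting the model or the allocation requires a deviation that is large in aggregate over the tasks. This is less likely than the target error.

*Step 2 (Wrong guesses).* If $x_m$ is wrong, then $\theta_m$ lies at distance about $\widehat D_m$ or more from $\tilde\theta_m$ in $\|\cdot\|_{b_m}$. To pass verification, the noise must cover nearly all of this distance.

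*Step 3 (Retries).* At most $3s$ tasks are retried. Each receives far more than $n$ pulls, so a crude design is enough.

**Technical challenge.** The guesses use only $\gamma n$ pulls, so they fail much more often than the target error allows. A union bound over the guesses would lose the exponent. We therefore never require all guesses to be accurate. The model, the allocation and the retry budget each tolerate $s$ arbitrary failures.

### 2.5 Equal Budgets

Let $e_n(\mathcal C)$ be the minimax error probability over $\mathcal C$ for one task with $n$ pulls and Gaussian noise. Put

$$R_n=-\frac1n\log e_n(\mathcal S),\qquad H_{\max}=\sup_{\theta\in\mathbb B}T_{\mathcal S}(\theta)\ge H(P).$$

**Theorem 4 (Equal Split).** *Let the noise be $N(0,1)$, let $P$ be any population, and let $\epsilon>0$.*

*(a) No sequence of equal-split policies achieves $R_n+\epsilon$. One such sequence, which does not depend on $P$, achieves $R_n-\epsilon$ whenever $M,n\to\infty$.*

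*(b) Every limit point of $R_n$ lies in $[1/(2H_{\max}),\,1/H_{\max}]$.*

**Discussion 4.** Part (b) is a linear-bandit version of the factor-two bound of Komiyama et al. (2022; 2025), and we give a short direct proof. Pooling the budget thus replaces a supremum over all parameters by an average over the population.

The difference can be large. Take standard basis arms and $P$ uniform on $\{\Delta e_1,\dots,\Delta e_k\}$. A guess is verified by pulling only the guessed arm, so $H(P)=2/\Delta^2$. In contrast, $H_{\max}\ge T_{\mathcal S}(0)=2(k-1)/\Delta^2$. Every equal-split algorithm, including FB-DOE of Mukherjee et al. (2025), loses a factor of at least $k-1$ here.

To express the hardness through gaps, let $\Delta_i(\theta)$ be the gap of the $i$-th best arm. Put $H_1(\theta)=\sum_{i=2}^k\Delta_i(\theta)^{-2}$ and $H_{1,\mathrm{lin}}=\max_{\mathcal S}H_1$.

**Corollary 5.** *If $\mathcal S\subset\mathcal V$ and $k\ge2$, then $H(P)\le48\int H_1\,dP$ and $H_{\max}\le240H_{1,\mathrm{lin}}$. For standard basis arms there are such populations with $H(P)\ge H_{1,\mathrm{lin}}/4$.*

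So $H_{1,\mathrm{lin}}$ is the right worst-case hardness in both protocols. It is at most $H_{2,\mathrm{lin}}\log k$, where $H_{2,\mathrm{lin}}=\max_{\mathcal S}\max_{2\le i\le k}i\Delta_i^{-2}$.

## 3 Fixed Budget MTRL in Bilinear Bandits

### 3.1 Preliminaries

An action is now a pair $(x,z)$ from finite spanning subsets of the unit balls of $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$. Its mean is $x^\top\Theta z$. Every $\Theta\in\mathcal S$ has the form $\mathbf B_1\mathbf S\mathbf B_2^\top$, where $\mathbf B_1,\mathbf B_2$ are shared and have orthonormal columns. The matrix $\mathbf S\in\mathbb R^{k_1\times k_2}$ has rank $r$, Frobenius norm at most 1, and $r$-th singular value at least $S_r$.

Let $\rho\ge1$ be the latent E-optimal value: some design $b^E$ on pairs satisfies $\|F\|_F^2\le\rho\|F\|_{b^E}^2$ for all $F\in\mathbf B_1\mathbb R^{k_1\times k_2}\mathbf B_2^\top$.

### 3.2 Algorithm and Probability of Error

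The algorithm needs no extension. We run the agnostic version on the arms $\mathrm{vec}(xz^\top)$.

**Theorem 6.** *Theorems 1, 2 and 4 hold for bilinear populations, so the optimal exponent is exactly $1/H(P)$. Moreover,*

$$H(P)\le H_{\max}\le\max\Big\{\frac{50(k_1+k_2)r}{\Delta^2},\ \frac{512\rho^2}{S_r^2}\Big\}.$$

*Conversely, take standard basis arms, $2r\le k_1\le k_2$, $S_r=1/(2\sqrt{rk_2})$ and $\Delta\le S_r/3$. Then some population has $H(P)\ge(k_1+k_2)r/(16\Delta^2)$.*

**Discussion 5.** For small gaps, the worst-case exponent is of order $\Delta^2/((k_1+k_2)r)$ in both protocols, with no logarithm. It is attained without knowing $k_1$, $k_2$, $r$ or $S_r$.

**Proof (Overview).** Near a rank-$r$ matrix, the other rank-$r$ matrices lie close to a tangent space of dimension at most $(k_1+k_2)r$, as exploited by Jun et al. (2019). A G-optimal design for that space, mixed with $b^E$, separates the alternatives. See Appendix A.5.

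## 4 Conclusions and Future Directions

With many tasks, fixed budget identification has an exact complexity. It is the average fixed-confidence complexity of a learner who already knows the support of the tasks. Three questions remain: the optimal number of tasks in Theorem 3, a finite-sample bilinear analogue, and a closed form for the equal-split exponent.

## A Appendix

### A.1 Tools

We often use the following fact. A parameter at distance less than $\Delta/2$ from one with gap at least $\Delta$ has the same unique best arm.

**Lemma A.1.** *Let $\mathcal U$ be a subspace of dimension at most $k$.*

*(a) $D_{\mathcal C}$ is 1-Lipschitz, and it can only decrease when $\mathcal C$ grows.*

*(b) There is a design $\pi$ on at most $k^2$ arms with $\|v\|_{\mathcal X}\le\sqrt k\|v\|_\pi$ for all $v\in\mathcal U$.*

*(c) If $\theta\in\mathcal U$ and $\mathcal C\subset\mathcal U$, some certificate uses at most $2k^2$ arms. If also $\theta\in\mathbb B$ has gap at least $\Delta$, then $D_{\mathcal C}(\theta)\ge\Delta/(2\sqrt k)$.*

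*(d) If $\mathcal C$ is within Hausdorff distance $\zeta<\Delta/2$ of $\mathcal S$, then $|D_{\mathcal C}-D_{\mathcal S}|\le\zeta$.*

*Proof.* Part (a) is immediate from (1). Part (b) is the Kiefer–Wolfowitz theorem (Lattimore & Szepesvári, 2020, Theorem 21.1), applied to the arms projected on $\mathcal U$.

For (c), the restriction of $\|\cdot\|_b^2$ to $\mathcal U$ is a quadratic form that is linear in $b$. By Carathéodory's theorem, $k(k+1)/2+1\le2k^2$ arms reproduce it. Every point of $\mathrm{Alt}(x^*(\theta))$ is at distance at least $\Delta/2$ from $\theta$, so (b) gives the bound.

For (d), each point of either set is within $\zeta$ of a point of the other with the same unique best arm. ∎

**Lemma A.2.** *(a) Let $b$ be a design on at most $L$ arms. Pull each arm $\lceil tb(x)\rceil$ times, and let $\xi(x)$ be its average noise. If $\|f\|_b\le1$, $u\ge0$ and $0<c<1$, then*

$$\Pr(\langle f,\xi\rangle_b\ge u)\le e^{-tu^2/2},\qquad \mathbb E\,e^{ct\|\xi\|_b^2/2}\le(1-c)^{-L/2}.$$

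*(b) Let $\dim\mathcal U=k$ and $t\ge2k^2$, and let $\theta$ be within $\zeta$ of $\mathcal U$. Then $\mathrm{Est}(\mathcal U,t)$ uses at most $t$ pulls, and its output satisfies*

$$\Pr\big(\|\hat\theta-\theta\|_{\mathcal X}>2\sqrt k\,\zeta+u\big)\le2Ae^{-tu^2/(4k)}.$$

*(c) Among at most $M$ independent events, each of probability at most $q$, at least $s$ occur with probability at most $(eMq/s)^s$.*

*Proof.* (a) The variables $g_x=\sqrt{tb(x)}\,\xi(x)$ are independent and 1-sub-Gaussian. Use the Chernoff bound and $\mathbb Ee^{cg_x^2/2}\le(1-c)^{-1/2}$.

(b) The number of pulls is at most $t/2+k^2$. By Lemma A.1(b), each arm $y$ has some $f_y\in\mathcal U$ with $\|f_y\|_\pi\le\sqrt k$ and $y^\top v=\langle f_y,v\rangle_\pi$ on $\mathcal U$. Thus $y^\top\hat\theta=\langle f_y,\hat\mu\rangle_\pi$. For $v\in\mathcal U$ within $\zeta$ of $\theta$,

$$y^\top(\hat\theta-\theta)=\langle f_y,\xi\rangle_\pi+\langle f_y,\theta-v\rangle_\pi+y^\top(v-\theta).$$

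The last two terms total at most $2\sqrt k\zeta$ in absolute value. Apply (a) with $t/2$ and take a union bound over arms and signs.

(c) Take a union bound over the at most $\binom Ms\le(eM/s)^s$ subsets. ∎

### A.2 Proof of Theorem 1

Suppose that $E>0$ is achieved. Let $G$ be the set of task lists with $p\le Me^{-nE}$, so that $\delta:=P^{\otimes M}(G^c)\to0$.

**Step 1 (Isolate one task).** Draw $J$ uniformly from $[M]$, draw the other tasks from $P$, set $\theta_J=\theta$, and run the policy. Call the resulting law $\mathbb Q_\theta$, and let $\tau$ be the number of pulls of task $J$.

Let $G_\lambda$ be the event that placing $\lambda$ in position $J$ gives a list in $G$. It depends only on $J$ and the other parameters, so its probability $\mathbb Q(G_\lambda)$ does not depend on $\theta$. By the definitions,

$$\int\mathbb E_\theta\tau\,dP(\theta)\le n,\qquad\int\mathbb Q(G_\lambda^c)\,dP(\lambda)=\delta,\qquad\int\mathbb Q_\lambda\big(G_\lambda,\ \hat x_J\ne x^*(\lambda)\big)\,dP(\lambda)\le e^{-nE}.$$

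By Markov's inequality, every $V\subset\mathcal S$ with $P(V)>0$ contains a point $\lambda$, depending on $n$, with

$$\mathbb Q(G_\lambda^c)\le\frac{3\delta}{P(V)},\qquad\mathbb Q_\lambda\big(G_\lambda,\ \hat x_J\ne x^*(\lambda)\big)\le\frac{3e^{-nE}}{P(V)}.\tag{2}$$

**Step 2 (Change of measure).** Fix $\theta\in\mathbb B$ and $\epsilon\in(0,1)$. Put $K=D_{\mathcal S}(\theta)^2+\epsilon$ and $t=2(1-\epsilon)nE/K$. We claim that

$$\mathbb Q_\theta(\tau\le t)\to0.\tag{3}$$

We use a least favorable mixture, as do Degenne & Koolen (2019). Fix an arm $x$. The set $\mathcal S\cap\mathrm{Alt}(x)$ is nonempty and compact, and the truncation in (1) is inactive. By the minimax theorem, it contains finitely many points $\lambda_j^0$, with probability weights $q_j$, such that

$$\sum_jq_j\big(y^\top(\theta-\lambda_j^0)\big)^2\le D_{\mathcal S}(\theta)^2\quad\text{for every arm }y.$$

Choose fixed neighborhoods $V_j\subset\mathcal S\cap\mathrm{Alt}(x)$ of these points, relative to $\mathcal S$, so small that the sums stay below $K$ for any $\lambda_j\in V_j$. Each $V_j$ has positive mass. Pick $\lambda_j\in V_j$ satisfying (2).

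Let $y_i$ and $\xi_i$ be the arm and the noise at the $i$-th pull of task $J$. The log-likelihood ratio of $\mathbb Q_\theta$ to $\mathbb Q_{\lambda_j}$ is

$$\ell_j=\sum_{i\le\tau}\Big[\tfrac12\big(y_i^\top(\theta-\lambda_j)\big)^2+y_i^\top(\theta-\lambda_j)\,\xi_i\Big].$$

On $\{\tau\le t\}$ we get $\sum_jq_j\ell_j\le(1-\epsilon)nE+W$, where

$$W=\sum_{i\le\tau\wedge t}\xi_i\sum_jq_j\,y_i^\top(\theta-\lambda_j).$$

This stopped martingale has $\mathbb E_\theta W^2\le4t$, so $\mathbb Q_\theta(W>n^{2/3})\to0$. If $\tau\le t$ and $W\le n^{2/3}$, some $\ell_j$ is at most $(1-\epsilon)nE+n^{2/3}$. Also, all the events $G_{\lambda_j}$ hold with probability tending to one. Hence

$$\mathbb Q_\theta(\tau\le t,\ \hat x_J=x)\le o(1)+e^{(1-\epsilon)nE+n^{2/3}}\sum_j\mathbb Q_{\lambda_j}(G_{\lambda_j},\ \hat x_J=x).$$

The arm $x$ is wrong for every $\lambda_j$, so the right side tends to zero by (2). Summing over $x$ proves (3).

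**Step 3 (Integrate).** By (3) and Fatou's lemma,

$$1\ge\int\liminf\frac{\mathbb E_\theta\tau}n\,dP(\theta)\ge\int\frac{2(1-\epsilon)E}{D_{\mathcal S}(\theta)^2+\epsilon}\,dP(\theta).$$

Letting $\epsilon\to0$ gives $E\,H(P)\le1$. ∎

### A.3 Proofs of Theorems 2 and 3

Both follow from one statement about Stages 2–4. Fix tasks with gaps at least $\Delta$, condition on Stage 1, and write $k=\dim\widehat{\mathcal V}$. Put

$$D_0=\frac\Delta{2\sqrt k},\qquad T_0=\frac2{D_0^2}=\frac{8k}{\Delta^2}.$$

**Proposition A.3.** *Let $D_1,\dots,D_M\ge D_0$. Put $\bar T=\frac1M\sum_m2/D_m^2$ and $\kappa=T_0/\bar T$, and let $\gamma\le\alpha\le1/16$. Suppose that every task satisfies:*

*(i) $\theta_m$ is within $\gamma\Delta/(32k)$ of $\widehat{\mathcal V}$;*

*(ii) $\theta_m$ is within $\alpha D_0/2$ of $\widehat{\mathcal C}$;*

*(iii) $D_{\widehat{\mathcal C}}(\theta_m)\ge(1-\alpha)D_m$.*

*Suppose also that, for a large absolute constant $C$,*

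$$n\ge\frac{CkT_0}{\gamma^3}\Big(k+\log\frac{eAM}s\Big),\qquad\frac{256k\kappa}{\gamma^3}\le s\le\frac{\gamma M}{48\kappa}.\tag{4}$$

*Then each task is answered wrongly with probability at most $4\exp(-(1-12\alpha)n/\bar T)$.*

*Proof.* Write $\beta=n/\bar T=\kappa n/T_0$, and note that $\kappa\ge1$. By (4), $\gamma n\ge2k^2$. So rounding in Stage 3 costs at most $\gamma Mn$ pulls, and the total budget is respected.

**Step 1 (Most guesses are accurate).** Call task $m$ *accurate* if $\|\tilde\theta_m-\theta_m\|_{\mathcal X}\le\gamma D_0/4$. By (i), the bias term in Lemma A.2(b) is at most $\gamma D_0/8$. Taking $u=\gamma D_0/8$, a task is inaccurate with probability at most $2A\exp(-\gamma^3n/(128kT_0))$. By Lemma A.2(c) and (4), more than $s$ tasks are inaccurate with probability at most

$$\exp\big(-s\gamma^3n/(256kT_0)\big)\le e^{-\beta}.$$

From now on, condition on a Stage 2 outcome with at most $s$ inaccurate tasks.

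By (iii) and Lemma A.1(a), accurate tasks have $\widehat D_m\ge(1-2\alpha)D_m\ge D_0/2$. There are at least $M-s$ of them, and $\mathcal K$ holds the $M-s$ largest values of $\widehat D_m$. Therefore

$$\min_{m\in\mathcal K}\widehat D_m\ge\frac{D_0}2,\qquad\sum_{m\in\mathcal K}\frac2{\widehat D_m^2}\le\frac{M\bar T}{(1-2\alpha)^2}.$$

The number $\hat\beta=t_m\widehat D_m^2/2$ is the same for all $m\in\mathcal K$. It satisfies

$$\hat\beta\ge(1-4\gamma)(1-2\alpha)^2\beta\ge(1-8\alpha)\beta\ge\beta/2.$$

**Step 2 (Wrong guesses rarely pass).** Let $m\in\mathcal K$, accurate or not, and suppose that $x_m$ is wrong. The point of $\widehat{\mathcal C}$ given by (ii) has the same best arm as $\theta_m$, so it lies in $\mathrm{Alt}(x_m)$. Hence

$$\|\tilde\theta_m-\theta_m\|_{b_m}\ge\widehat D_m-\alpha D_0/2\ge(1-\alpha)\widehat D_m.$$

Let $f$ be $\tilde\theta_m-\theta_m$ normalized in $\|\cdot\|_{b_m}$. Passing verification forces $\langle f,\xi\rangle_{b_m}\ge(1-2\alpha)\widehat D_m$. By Lemma A.2(a), this has probability at most

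$$e^{-(1-2\alpha)^2\hat\beta}\le e^{-(1-12\alpha)\beta}.$$

**Step 3 (The retry list is short).** An accurate $m\in\mathcal K$ has $\|\tilde\theta_m-\theta_m\|_{b_m}\le\gamma\widehat D_m/2$. It is rejected only if $\|\xi\|_{b_m}>\gamma\widehat D_m/2$. By Lemma A.2(a) with $c=1/2$, this has probability at most

$$2^{k^2}e^{-\gamma^2\hat\beta/8}\le2^{k^2}e^{-\gamma^2\beta/16}.$$

These events are conditionally independent. By Lemma A.2(c) and (4), more than $s$ of them occur with probability at most $e^{-s\gamma^2\beta/32}\le e^{-\beta}$. Otherwise the list has at most $3s$ tasks: $s$ from Stage 2, at most $s$ inaccurate ones, and at most $s$ accurate ones.

**Step 4 (Retries succeed).** Each listed task then has a budget of at least $\gamma Mn/(3s)$. The bias term is below $\Delta/4$. By Lemma A.2(b) with $u=\Delta/4$, the output is wrong with probability at most

$$2A\exp\Big(-\frac{\gamma Mn}{24sT_0}\Big)\le2Ae^{-2\beta}\le e^{-\beta}.$$

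Adding the four bounds proves the claim. ∎

**Lemma A.4.** *In the setting of Theorem 2, fix $\zeta>0$. With probability tending to one over the tasks, the following holds. Given the tasks, $\widehat{\mathcal C}$ is within Hausdorff distance $\zeta$ of $\mathcal S$, except with probability $\exp(-s\gamma^3n/(8d))$. Moreover, $s\gamma^3\to\infty$.*

*Proof.* We have $s\ge\sqrt M$, $M/s\le\sqrt n$ and $s/M\le2/\sqrt{M\wedge n}$. Consequently

$$s\gamma^3\to\infty,\qquad s/M=o(\gamma^d),\qquad\log(eM/s)=o(\gamma^3n).\tag{5}$$

Cover $\mathcal S$ by finitely many open balls of radius $\zeta/4$ centered in $\mathcal S$. Each has positive mass. So for some $c>0$, with probability tending to one, each contains at least $cM$ tasks. By pigeonhole, for each ball some net point is within $\gamma$ of at least $cM(\gamma/3)^d$ of its tasks. By (5), this number eventually exceeds $2s$.

By Lemma A.2(b,c) and (5), at most $s$ estimates have error above $\gamma$, except with the stated probability. In that case all the net points just found belong to $\widehat{\mathcal C}$. Thus each point of $\mathcal S$ is within $\zeta/2+\gamma$ of $\widehat{\mathcal C}$.

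Conversely, each point of $\widehat{\mathcal C}$ is within $2\gamma$ of some estimate whose error is at most $\gamma$. It is therefore within $3\gamma$ of $\mathcal S$. Since $\gamma\to0$, the claim follows. ∎

**Proof of Theorem 2.** Fix $\alpha\in(0,1/16]$. Take $k=d$ and $D_m=D_{\mathcal S}(\theta_m)$, which is at least $D_0$ by Lemma A.1(c).

Hypothesis (i) is trivial. Lemma A.4 with $\zeta=\alpha D_0/2$ gives (ii), and Lemma A.1(d) then gives (iii). Since $\kappa\le2T_0$ is bounded, (5) implies (4) eventually. Hence, with probability tending to one over the tasks,

$$p/M\le4e^{-(1-12\alpha)n/\bar T}+e^{-s\gamma^3n/(8d)}.$$

By the law of large numbers, $\bar T\to H(P)$. Since $\alpha$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 3.** Take $\alpha=\gamma$, $D_m=D_{\mathcal V}(\theta_m)$ and $\beta=n/\bar T$. We have $D_0\le D_m\le1$, by Lemma A.1(c) and because $0$ lies in every $\mathrm{Alt}(x)$. The assumptions imply (4), and Stage 1 uses at most $\gamma n/2+4d^2\le\gamma n$ pulls per task.

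*Step 1 (Subspace error).* Let $\mathbf Z=\frac1M\sum_m\theta_m\theta_m^\top$, and fix a unit vector $v$. The errors $g'_m=v^\top(\theta'_m-\theta_m)$ and $g''_m=v^\top(\theta''_m-\theta_m)$ are independent, centered and $\sigma$-sub-Gaussian, with $\sigma^2=4\rho^E/(\gamma n)\le1$. Also

$$v^\top(\widehat{\mathbf Z}-\mathbf Z)v=\frac1M\sum_m\big[(v^\top\theta_m)(g'_m+g''_m)+g'_mg''_m\big].$$

Apply Hoeffding's inequality to the linear terms and Bernstein's inequality to the sub-exponential products. Take a union bound over a Euclidean $1/4$-net of the sphere, of size at most $9^d$. With $h=(d+\beta)/M$, we obtain, with probability at least $1-e^{-\beta}$,

$$\|\widehat{\mathbf Z}-\mathbf Z\|\le C'\big(\sigma\sqrt h+\sigma^2h\big)$$

for an absolute constant $C'$. The condition on $M$ gives $\sigma^2h\le4c_0^2\gamma^2\Delta^2/(Ck^4)\le1$.

Let $\Pi,\widehat\Pi$ be the orthogonal projections on $\mathcal V,\widehat{\mathcal V}$. Since $\mathbf Z$ has rank $k$, Weyl's inequality gives $\|(I-\widehat\Pi)\mathbf Z\|\le2\|\widehat{\mathbf Z}-\mathbf Z\|$. By Assumption 2.1, for $C$ large enough,

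$$\|\widehat\Pi-\Pi\|=\|(I-\widehat\Pi)\Pi\|\le\frac{2k}{c_0}\|\widehat{\mathbf Z}-\mathbf Z\|\le\zeta:=\frac{\gamma\Delta}{32k}\le\frac{\gamma D_0}{16}.$$

The point $\widehat\Pi\theta_m\in\widehat{\mathcal C}$ then verifies (i) and (ii).

*Step 2 (Certificates transfer).* Let $(x^*,b)$ be a certificate for $\theta_m$ in the model $\mathcal V$. Necessarily $x^*=x^*(\theta_m)$. Take $\lambda\in\widehat{\mathcal C}\cap\mathrm{Alt}(x^*)$. Then $\|\lambda-\Pi\lambda\|_2\le\zeta$, so $(x^*-x)^\top\Pi\lambda\le2\zeta$ for some $x\ne x^*$. Since $(x^*-x)^\top\theta_m\ge\Delta$, the point

$$\theta_m+\frac{\Pi\lambda-\theta_m}{1-2\zeta/\Delta}$$

lies in $\mathcal V\cap\mathrm{Alt}(x^*)$. It follows that

$$\|\lambda-\theta_m\|_b\ge(1-2\zeta/\Delta)D_m-\zeta\ge(1-\gamma)D_m,$$

which is (iii). Apply Proposition A.3, add $e^{-\beta}$ for Stage 1, and sum over the tasks. ∎

**Remark A.5 (The constant in Theorem 3).** Suppose that distinct arms have distinct projections on $\mathcal V$, and fix $\theta\in\mathcal V\cap\mathbb B$ with a unique best arm. Points with a different unique best arm are dense in $\mathcal V\cap\mathrm{Alt}(x^*(\theta))$. Let $F$ consist of $\theta$ and a long initial segment of a dense sequence of them. By compactness of the simplex, $T_F(\theta)\ge(1-\epsilon)T_{\mathcal V}(\theta)$.

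Both sides scale by $c^{-2}$ when $F$ and $\theta$ are multiplied by a small $c$. Put mass $1/2$ on any diverse population in $\mathcal V$, mass $\eta$ uniformly on $cF$, and the rest on $c\theta$. As $c,\eta\to0$, the last atom dominates $\int T_{\mathcal V}\,dP$, so eventually $H(P)\ge(1-2\epsilon)\int T_{\mathcal V}\,dP$. By Theorem 1, the factor $1-12\gamma$ cannot be replaced by a constant above 1.

**Remark A.6 (Populations with ties).** Suppose that any arm with suboptimality $g_x(\theta)=\max_y(y-x)^\top\theta$ below $\varepsilon$ is accepted. Redefine $\mathrm{Alt}(x)=\{g_x\ge\varepsilon\}$ and set $\Delta=\varepsilon$. Let $P$ be any distribution on $\mathbb B$ for which no arm is accepted throughout $\mathcal S$. Then Theorems 1 and 2 hold for all but countably many $\varepsilon$.

To see this, exclude the local maximum values of the functions $g_x$ on $\mathcal S$. They are countable, since each is a maximum over a rational ball. For any other $\varepsilon$, each point of $\mathcal S\cap\mathrm{Alt}(x)$ is a limit of points of $\mathcal S$ with $g_x>\varepsilon$. So the sets $V_j\subset\mathrm{Alt}(x)$ in Appendix A.2 can still be chosen with positive mass. Also, $\widehat{\mathcal C}\cap\mathrm{Alt}(x)\to\mathcal S\cap\mathrm{Alt}(x)$ in Hausdorff distance as $\widehat{\mathcal C}\to\mathcal S$. This gives (iii) and the nearby alternative used in Step 2 of Proposition A.3. The remaining steps are unchanged.

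### A.4 Proof of Theorem 4

**Part (b), upper bound.** Suppose that $R_n>E>0$ along a subsequence. Then single-task policies achieve $E$ with $M=1$ and $\tau\le n$. By (3), $E\le D_{\mathcal S}(\theta)^2/2$ for every $\theta\in\mathbb B$. So $E\le1/H_{\max}$. In particular, $R_n$ is bounded.

**Part (b), lower bound.** Use $L=\lceil\sqrt n\rceil$ blocks and put $t=n/L-A$. Start at $\hat\theta_1=0$. In block $j$, take a certificate $(x_j,b_j)$ for $\hat\theta_j$ in the model $\mathcal S$, and pull each arm $\lceil tb_j(x)\rceil$ times. Let $\hat\theta_{j+1}$ be the Euclidean projection on $\mathbb B$ of

$$\hat\theta_j-\sum_xb_j(x)\big(x^\top\hat\theta_j-\hat\mu_j(x)\big)x.$$

At the end, output the most frequent $x_j$.

Let $\theta\in\mathcal S$ be the true parameter, $v_j=\hat\theta_j-\theta$, and $\xi_j$ the average noise in block $j$. Since $\|x\|_2\le1$, we have the energy inequality of Hassibi et al. (1996):

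$$\|v_{j+1}\|_2^2\le\|v_j\|_2^2-2\langle v_j-\xi_j,v_j\rangle_{b_j}+\|v_j-\xi_j\|_{b_j}^2=\|v_j\|_2^2-\|v_j\|_{b_j}^2+\|\xi_j\|_{b_j}^2.$$

An error requires at least $L/2$ wrong arms $x_j$, and each of them has $\|v_j\|_{b_j}^2\ge2/H_{\max}$. So an error forces $\sum_j\|\xi_j\|_{b_j}^2\ge L/H_{\max}-1$. Applying Lemma A.2(a) conditionally in each block bounds its probability by

$$(1-c)^{-AL/2}\exp\Big(-\frac{ct}2\Big(\frac L{H_{\max}}-1\Big)\Big).$$

Let $n\to\infty$ and then $c\to1$.

**Part (a).** Run one policy in two Gaussian environments whose conditional means differ by $\delta_i$ at pull $i$, with $\sum_i\delta_i^2\le u$ always. The likelihood ratio has $q$-th moment at most $e^{q(q-1)u/2}$ for $q\ge1$. By Hölder's inequality, for every event $F$ and $\alpha\in(0,1)$,

$$\mathbb Q'(F)\le\mathbb Q(F)^{1-\alpha}e^{u/(2\alpha)}.\tag{6}$$

Fix $\alpha<\Delta/4$.

*Converse.* Suppose that $E=R_n+\epsilon$ is achieved. Cover $\mathcal S$ by finitely many open balls of radius $\alpha$ centered in $\mathcal S$. In each, pick $\lambda_j\in\mathcal S$ satisfying (2), whose proof allows $E$ to depend on $n$.

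A single-task learner can simulate $J$ and the other tasks, conditioned on $\bigcap_jG_{\lambda_j}$. This event has probability tending to one. The learner uses at most $n$ real pulls and has error $O(e^{-nE})$ at every $\lambda_j$. Every point of $\mathcal S$ is within $2\alpha$ of some $\lambda_j$, so (6) gives

$$R_n\ge(1-\alpha)E-2\alpha-o(1).$$

Since $R_n$ is bounded, this is a contradiction for small $\alpha$.

*Achievability.* Run the agnostic Stage 1 with the parameters of Theorem 2. Then run on each task an $n$-pull policy whose worst error over $\widehat{\mathcal C}$ is at most $2e_n(\widehat{\mathcal C})$. To respect the budget, answer its last $\lceil\gamma n\rceil$ queries with simulated $N(0,1)$ variables.

By Lemma A.4 we may assume that $\widehat{\mathcal C}$ is within Hausdorff distance $\alpha$ of $\mathcal S$. By (6), $e_n(\widehat{\mathcal C})\le e_n(\mathcal S)^{1-\alpha}e^{\alpha n/2}$. Apply (6) again, comparing task $m$ with its nearest point in $\widehat{\mathcal C}$, with $u=\alpha^2n+\gamma n+1$. Each task then has exponent at least $(1-\alpha)^2R_n-\alpha-o(1)$. The policy does not depend on $\alpha$, which is arbitrary. ∎

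### A.5 Proofs of Corollary 5 and Theorem 6

**Linear upper bounds.** The role of the top $k$ gaps is familiar from Tao et al. (2018). Fix $\theta\in\mathbb B$, and order the arms $x_1,x_2,\dots$ by decreasing mean. For $u\ge0$, put $u_i=\max(\Delta_i(\theta),u)$ and $U=\sum_{i=2}^ku_i^{-2}$. Suppose that $U$ is finite.

Let $q=1,2,4,\dots$ range over the powers of two below $k$. For the largest $q$, let $\pi_q$ be the design of Lemma A.1(b) for $\mathcal V+\mathbb R\theta$, whose dimension is at most $3q$. For every other $q$, let $\pi_q$ be uniform on the top $2q$ arms. Let $b$ be proportional to $\sum_qq\,u_{q+1}^{-2}\pi_q$. Since $u_i$ is nondecreasing, the normalizing constant is at most $2U$.

Given $i\ge2$, take the largest of these $q$ below $i$. For $v\in\mathcal V+\mathbb R\theta$,

$$\max_{j\le i}(x_j^\top v)^2\le3q\|v\|_{\pi_q}^2\le6Uu_i^2\|v\|_b^2.$$

So every $\lambda\in\mathcal V$ with $\|\lambda-\theta\|_b^2<1/(24U)$ satisfies

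$$|x_j^\top(\lambda-\theta)|<u_i/2\quad\text{whenever }j\le i\text{ and }i\ge2.\tag{7}$$

With $u=0$, (7) says that $x_1$ is the unique best arm of $\lambda$. Thus $T_{\mathcal S}(\theta)\le T_{\mathcal V}(\theta)\le48H_1(\theta)$. This proves the bound on $H(P)$. It also gives $T_{\mathcal S}(\theta)\le240H_{1,\mathrm{lin}}$ whenever $H_1(\theta)\le5H_{1,\mathrm{lin}}$.

Otherwise, choose $u>0$ with $U=5H_{1,\mathrm{lin}}$. By (7), all means of $\lambda$ are at most $x_1^\top\theta+u_2/2$, and at least $i$ of them exceed $x_1^\top\theta-3u_i/2$. Hence $\Delta_i(\lambda)\le2u_i$ and $H_1(\lambda)\ge U/4>H_{1,\mathrm{lin}}$. No such $\lambda$ lies in $\mathcal S$, so $T_{\mathcal S}(\theta)\le48U=240H_{1,\mathrm{lin}}$.

**Bilinear upper bound.** Vectorization makes the bilinear model an instance of Section 2.1, so Theorems 1, 2 and 4 apply. Put

$$\tilde k=(k_1+k_2)r,\qquad D=\min\Big\{\frac{\Delta}{5\sqrt{\tilde k}},\ \frac{S_r}{16\rho}\Big\}.$$

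We show that $D_{\mathcal S}(\theta)\ge D$ for every $\theta\in\mathbb B$. This is clear unless some $\Theta\in\mathcal S$ has $\|\Theta-\theta\|_{b^E}<\sqrt2D$. Fix such a $\Theta$.

Write latent matrices in blocks, in bases where $\Theta=\mathrm{diag}(\Sigma,0)$ with $\Sigma\in\mathbb R^{r\times r}$. Let $\mathcal U$ be the space of latent matrices with zero lower-right block. Its dimension is at most $\tilde k$. Let $\pi$ be its design from Lemma A.1(b), and set $b=(b^E+\pi)/2$.

Suppose that $\Lambda\in\mathcal S$ has $\|\Lambda-\theta\|_b<D$. Then $F=\Lambda-\Theta$ satisfies $\|F\|_F^2\le8\rho D^2\le S_r^2/4$. Since $\Lambda$ has rank $r$, its Schur complement vanishes. Therefore

$$F_{22}=F_{21}(\Sigma+F_{11})^{-1}F_{12},\qquad\|F_{22}\|_F\le\frac{\|F\|_F^2}{S_r}\le\frac D2.$$

For two such matrices, we can thus write $\Lambda-\Lambda'=Y+Y'$ with $Y\in\mathcal U$ and $\|Y'\|_F\le D$. Then $\|Y\|_\pi<2\sqrt2D+D<4D$, and

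$$\|\Lambda-\Lambda'\|_{\mathcal X}<4\sqrt{\tilde k}D+D\le\Delta.$$

Points of $\mathcal S$ with different best arms are at least $\Delta$ apart. So all such $\Lambda$ share one best arm. Using that arm and $b$ in (1) gives $D_{\mathcal S}(\theta)\ge D$.

**Hard populations.** We use the arm-raising construction of Carpentier & Locatelli (2016). Take standard basis arms, a parameter $\theta$, and a set $I$ of suboptimal arms with gaps $\Delta_i$. Give mass $1/2$ to $\theta$, and spread the rest over the points $\theta+2\Delta_ie_i$ for $i\in I$. Then

$$D_{\mathcal S}(\theta)^2\le\max_b\min_{i\in I}4\Delta_i^2\,b(e_i)=\frac4{\sum_{i\in I}\Delta_i^{-2}},\qquad\text{so}\qquad H(P)\ge\frac14\sum_{i\in I}\Delta_i^{-2}.$$

In the linear case, let $\theta$ have norm at most $1/3$, with its first $k$ coordinates positive and decreasing and the rest zero. Take $I=\{2,\dots,k\}$. Raising an arm in this way does not increase $H_1$, so $H(P)\ge H_{1,\mathrm{lin}}/4$.

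In the bilinear case, let $\Theta$ vanish outside its top-left $r\times k_2$ block. On that block set

$$\Theta=S_r\,[\,I_r\mid\mathbf 1\,]+\Delta e_1e_1^\top,$$

where $\mathbf 1$ is an all-ones matrix. Let $I$ be the set of its $r(k_2-r)\ge\tilde k/4$ positions. Every matrix in the support has rank $r$, gap $\Delta$, Frobenius norm at most 1, and $r$-th singular value at least $S_r$. Hence $H(P)\ge\tilde k/(16\Delta^2)$. ∎

## B Table of Notations

| Notation | Definition |
|---|---|
| $M$, $n$ | Number of tasks, average budget per task |
| $P$, $\mathcal S$, $\Delta$ | Population, its support, its minimum gap |
| $p$ | Total probability of error, given the tasks |
| $D_{\mathcal C}$, $T_{\mathcal C}$ | Separation and characteristic time in the model $\mathcal C$ |
| $H(P)$, $H_{\max}$ | Average of $T_{\mathcal S}$ under $P$, and its supremum over $\mathbb B$ |
| $\mathcal V$ | Span of the feature extractor $\mathbf B$ |
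| $\widehat{\mathcal V}$, $\widehat{\mathcal C}$ | Learned subspace and learned model |
| $\gamma$, $s$ | Budget fraction per auxiliary stage, number of tolerated failures |
| $R_n$ | Single-task minimax exponent over $\mathcal S$ |
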